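# HYBRID SHRINKAGE OVER A CONTINUUM OF PENALTY BASES WITHOUT NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

Hybrid shrinkage estimators for the means of an ordinal one-way layout select a penalty basis, a split point, a monotone shrinkage vector and a soft threshold by minimizing estimated risk. This paper determines how far such adaptation can be taken. A finite-sample bound compares loss, risk and estimated risk at every mean vector. The errors need only be independent and identically distributed with finite variance, and the penalty matrix may range over exponentially many candidates or over a polynomial family. In a balanced layout with $p$ levels, adaptation over all shift-invariant penalties of order at most $d$, with arbitrary real coefficients, succeeds under every such error law if $d\log p/p\to0$. If this condition fails, no estimator matches the best candidate, even for Gaussian errors with known variance. For classes of bases with complexity $o(p)$ and errors that are not sub-Gaussian, adaptation succeeds exactly when a fourth-power localization index of the bases tends to zero.

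**1. Introduction.** Suppose that an ordinal factor has $p\ge3$ levels, with $n_j\ge1$ responses at level $j$ and $n$ responses in all. Writing $X$ for the $n\times p$ incidence matrix, we study the saturated model

$$(1.1)\qquad y=\eta+\sigma e,\qquad \eta\in\mathcal M=\{X\mu:\mu\in R^p\}.$$

The components of $e$ are independent and identically distributed, with mean 0 and variance 1. Their law is otherwise unknown. An estimator $\hat\eta$ has loss $p^{-1}|\hat\eta-\eta|^2$, and its risk is the expected loss.

Beran (2004) expanded $y$ in an orthonormal basis generated by a penalty matrix. His hybrid shrinkage (HS) estimators apply monotone shrinkage (MS) to the leading coefficients and soft-thresholding (ST) to the others. His Theorem 4.1 shows that the candidate with smallest estimated risk has asymptotically the smallest risk, and that its loss, risk and estimated risk converge together. That theorem has three restrictions. The errors are Gaussian. The coefficients of $\eta$ are uniformly bounded, which excludes even a fixed nonzero constant mean in the first-difference basis. Finally, the numbers of penalty matrices and of split points are $o(p^{1/2}(\log p)^{-1/4})$, with a further constraint set by the accuracy of the variance estimator.

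The following two classes of penalties lie outside that theorem.

EXAMPLE 1. A difference penalty slides one filter, such as $(1,-2,1)$, along the vector of means. If the means have a seasonal pattern of unknown period, it is natural to let the data choose the filter coefficients. The class of filters of order at most $d$ is uncountable, and the penalty basis is a discontinuous function of the filter.

EXAMPLE 2. Given annihilators $A_1,\ldots,A_k$ suited to unequally spaced levels, one may use the penalty $\sum_j a_j^2|A_j\mu|^2$ and let the data choose the weights.

The main result of this paper, Theorem 4.1, removes the three restrictions for the same adaptive estimator. It bounds the cost of adaptation through a complexity $H$ and a localization index $\kappa$ of the class of bases. For Gaussian errors, $H=o(p)$ suffices; for a finite list of $M$ penalties this means $\log M=o(p)$. For other errors we add the condition $\kappa\to0$. In Example 1 with a balanced layout, both conditions hold if $d=o(p/\log p)$. Theorem 4.2 shows that this threshold is exact, logarithm included, for every estimator. Theorem 4.3 shows that the condition on $\kappa$ is necessary for the adaptive estimator under every error law that is not sub-Gaussian.

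Adaptation within one basis was analyzed by Beran and Dümbgen (1998) for MS and by Donoho and Johnstone (1995) for ST. For finite lists and Gaussian errors, Bellec (2018) and Cauchois, Ali and Duchi (2021) gave oracle inequalities for affine or linear estimators with logarithmic dependence on the length of the list, and Bellec and Zhang (2021) treated Lipschitz estimators. Beran (2007) adapted over parametric families of linear estimators. Barnhard (2026) did so for nonlinear estimators under smoothness conditions and Gaussian errors. Murin and Gramfort (2026) selected penalty filters by estimated risk in biosignal applications. Outside the Gaussian model, Fathi, Goldstein, Reinert and Saumard (2022) bounded the bias of Stein's risk estimator and studied threshold selection for strongly log-concave errors. The idea that spread-out basis vectors make thresholding behave as it does under normality appears in the wavelet literature [cf. Averkamp and Houdré (2005)]. Here the normal approximation must hold simultaneously over a continuum of bases, with two moments and no separation of eigenvalues.

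Section 2 defines the estimators, Section 3 treats $H$ and $\kappa$, and Section 4 gives the risk analysis. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**2. Candidate and adaptive estimators.** This section recalls the construction in Beran (2004), adding a rule for tied eigenvalues and an optional modification of the estimated risk.

2.1. *Penalty bases.* Let $U_0=X(X'X)^{-1/2}$. A *basis* is a matrix $U=U_0\Gamma$ with $\Gamma$ orthogonal; its columns are denoted by $u_i$. For a matrix $D$ with $p$ columns, let

$$(2.1)\qquad B(D)=(X'X)^{-1/2}D'D(X'X)^{-1/2}.$$

In the *penalty basis* of $D$, the columns of $\Gamma$ are eigenvectors of $B(D)$ in order of increasing eigenvalue. To resolve ties, fix $J=\operatorname{diag}\{1,\ldots,p\}$. The discriminant of the characteristic polynomial of $B(D)+sJ$ is a nonzero polynomial in $s$, so the spectrum is simple for all but finitely many $s$. We admit as $\Gamma$ any limit point of the ordered eigenvector matrices as $s\to0$.

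Given $U$, write $z=U'y$, $\xi=U'\eta$ and $w=U'e$. The length $|w|$ does not depend on $U$.

2.2. *Adaptive HS estimators.* For $t\in[0,\infty]$, let $c_t(x)=\operatorname{sgn}(x)(|x|\wedge t)$. Fix a nonempty closed class $\mathcal U$ of bases, a nonempty set $\mathcal A\subset\{0,\ldots,p\}$ of split points and a bound $T\in[0,\infty]$. Let $\Theta$ consist of all $\theta=(U,m,f,t)$ such that

$$U\in\mathcal U,\qquad m\in\mathcal A,\qquad 1\ge f_1\ge\cdots\ge f_m\ge0,\qquad 0\le t\le T.$$

The candidate estimator is $\hat\eta(\theta)=U\hat\xi$, where

$$(2.2)\qquad \hat\xi_i=f_iz_i\quad(i\le m),\qquad \hat\xi_i=z_i-c_t(z_i)\quad(i>m).$$

The choices $\mathcal A=\{p\}$ and $\mathcal A=\{0\}$ give the MS and ST classes. Write $L(\theta)$ and $R(\theta)$ for the loss and risk under (1.1), and let $R^*=\min_\Theta R(\theta)$.

Let $\hat\sigma^2\ge0$ be any variance estimator. With $N=\#\{i>m:|z_i|>t\}$, the estimated risk is

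$$(2.3)\qquad \hat r(\theta)=p^{-1}\Big[|z-\hat\xi|^2+\hat\sigma^2\Big(2\sum_{i\le m}f_i+2N-p\Big)\Big].$$

It is unbiased if the errors are Gaussian and $\hat\sigma=\sigma$ [Stein (1981)]. Being lower semicontinuous on the compact set $\Theta$, it has a measurable minimizer $\hat\theta$. The adaptive HS estimator is $\hat\eta(\hat\theta)$, and its risk is $\mathrm EL(\hat\theta)$.

2.3. *A smoothed count.* Fix an even real Schwartz function $\varphi$ such that $\int\exp(iux)\varphi(x)\,dx=1$ for $|u|\le1$. This is a flat-top kernel in the sense of Politis and Romano (1999). Put $\lambda=2(\log p)^{1/2}/\hat\sigma$ and $\varphi_\lambda(x)=\lambda\varphi(\lambda x)$, and define

$$(2.4)\qquad \tilde N=\sum_{i>m}\Big[\int_{-\infty}^{z_i-t}\varphi_\lambda(x)\,dx+\int_{-\infty}^{-z_i-t}\varphi_\lambda(x)\,dx\Big].$$

If $\hat\sigma=0$, let $\tilde N=N$. Note that $|\tilde N|\le Cp$. Only part (e) of Theorem 4.1 uses this count.

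**3. Classes of penalty matrices.** Two features of $\mathcal U$ govern adaptation: the number of essentially different bases that it contains, and the extent to which their columns concentrate on a few observations.

3.1. *Polynomial families.* Consider a matrix $D(a)$ whose entries are polynomials of degree at most $q\ge1$ in $a\in R^k$. We say that $\mathcal U$ has *type* $(M,k,q)$ if it lies in the closure of the set of penalty bases generated by $M$ such families. Its complexity is then

$$(3.1)\qquad H=\log M+(k+1)\log(pq).$$

Example 2 has type $(1,k,1)$. Any list of $M$ bases has type $(M,0,1)$, because $U_0\Gamma$ is the penalty basis of $J^{1/2}\Gamma'(X'X)^{1/2}$. Thus, for a finite list of penalties, ties may be resolved in any fixed manner.

THEOREM 3.1. *Let $\mathcal U$ have type $(M,k,q)$ and let $\eta\in\mathcal M$. Then $\mathcal U$ can be partitioned into at most $\exp(CH)$ cells such that any two bases $U,U^*$ in one cell satisfy, after sign changes of columns,*

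$$(3.2)\qquad |u_i-u_i^*|\le p^{-3},\qquad |c_{3p}(\xi_i)-c_{3p}(\xi_i^*)|\le p^{-3},\qquad 1\le i\le p.$$

The bound involves neither $|\eta|$ nor the gaps between eigenvalues. The proof counts connected components, a method familiar from Warren (1968) and Goldberg and Jerrum (1995). We use Milnor's (1964) theorem that the zero set in $R^j$ of a polynomial of degree at most $r$ has at most $r(2r-1)^{j-1}$ components.

PROOF. It suffices to treat one family. Write $B=B(D(a))+sJ$, and fix a point $(a^\circ,s^\circ)$ at which its spectrum is simple. Let $\mathcal V$ consist of $U_0'\eta$ and the $p$ coordinate vectors. Choose a set $\mathcal G$ of at most $Cp^5$ positive numbers such that $\pm\mathcal G$ meets every subinterval of $[-3p,3p]$ of length $p^{-4}$. We may arrange that $\mathcal G$ avoids the finitely many values $|v'\gamma_i|$, where $v\in\mathcal V$ and the $\gamma_i$ are the unit eigenvectors at $(a^\circ,s^\circ)$.

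Let $\chi(x)=\det(xI-B)$, with derivative $\dot\chi$, and define

$$\pi_{v,g}(x)=v'\operatorname{adj}(xI-B)v-g^2\dot\chi(x),$$

$$P(a,s)=\det\dot\chi(B)\prod_{v\in\mathcal V,\,g\in\mathcal G}\det\pi_{v,g}(B).$$

Each determinant is a polynomial of degree at most $p(p-1)$ in the entries of $B$. Hence $P$ has degree at most $Cqp^8$. At a simple eigenvalue $\lambda_i$ we have $\operatorname{adj}(\lambda_iI-B)=\dot\chi(\lambda_i)\gamma_i\gamma_i'$, so

$$\pi_{v,g}(\lambda_i)=\dot\chi(\lambda_i)[(v'\gamma_i)^2-g^2].$$

Thus $P\ne0$ exactly when the spectrum is simple and no $v'\gamma_i$ belongs to $\pm\mathcal G$. In particular $P(a^\circ,s^\circ)\ne0$, and $\{P\ne0\}$ is open and dense. It is homeomorphic to $\{(a,s,x):xP(a,s)=1\}$, so it has at most $(Cqp^8)^{k+2}$ components.

Along a path in one component, the ordered eigenvectors can be followed continuously and $v'\gamma_i$ never meets $\pm\mathcal G$. Therefore $c_{3p}(v'\gamma_i)$ changes by at most $p^{-4}$. This gives (3.2) for the bases arising from that component, and also for their limits. By density, the finitely many closed sets so obtained contain every ordered eigenbasis at a point with simple spectrum. Hence they contain all penalty bases of the family and all limits of these. Making the sets disjoint completes the proof. □

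3.2. *Local filters.* Define the *localization index*

$$(3.3)\qquad \kappa=\max_{U\in\mathcal U}p^{-1}\sum_{l=1}^n\sum_{i=1}^pU_{li}^4=\max_{U_0\Gamma\in\mathcal U}p^{-1}\sum_{j=1}^pn_j^{-1}\sum_{i=1}^p\Gamma_{ji}^4.$$

It is at most $p^{-1}\sum_j n_j^{-1}$, so heavy replication makes it small for any class. In Example 1 it is small without replication.

A *filter of order* $d$, where $1\le d<p$, is a $(p-d)\times p$ matrix $D$ of the form

$$(3.4)\qquad (D\mu)_j=\sum_{l=0}^da_l\mu_{j+l},\qquad a_0a_d\ne0.$$

Let $\mathcal U_d$ be the closure of the set of penalty bases of all filters of order at most $d$.

THEOREM 3.2. *In a balanced layout, the class $\mathcal U_d$ satisfies*

$$(3.5)\qquad H\le4d\log p,\qquad \kappa\le4(d/p)[1+\log(p/d)].$$

The proof adapts the argument of Borwein and Erdélyi (2006) for shift-invariant function spaces. It applies to every choice of eigenvectors.

PROOF. The class has type $(d,d+1,1)$, which gives the first bound. Since the second bound increases with $d$, consider a filter of order exactly $d$. By balance, $B(D)$ is a multiple of $D'D$. For $d<j\le p-d$, row $j$ of the equation $D'D\gamma=\lambda\gamma$ is a recurrence with constant coefficients, whose two extreme coefficients equal $a_0a_d$. Thus a unit eigenvector $\gamma$ extends to a member of a shift-invariant space $\mathcal S$ of doubly infinite sequences, with $\dim\mathcal S=2d$.

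Restrict $\mathcal S$ to $\{1,\ldots,l\}$. The orthogonal projection onto the restricted space has trace at most $2d$, so some diagonal entry, at index $j_0$ say, is at most $2d/l$. By Cauchy–Schwarz,

$$v_{j_0}^2\le(2d/l)\sum_{i=1}^lv_i^2\qquad\text{for every }v\in\mathcal S.$$

Take $l=l_j=\min\{j,p+1-j\}$ and shift $j_0$ to $j$. The shifted window lies in $\{1,\ldots,p\}$, so the squared $j$th component of $\gamma$ is at most $2d/l_j$. The rows of $\Gamma$ have unit length, and therefore

$$\sum_{j,i}\Gamma_{ji}^4\le\sum_{j=1}^p\min\{1,2d/l_j\}\le4d[1+\log(p/d)].$$

This inequality passes to limits. □

**4. Asymptotics of adaptation.** We first state the risk bound and its two converses. The auxiliary results and the proofs follow.

4.1. *When adaptation works.* Let $\tau(K)=[\mathrm E\,e_1^2\,1(|e_1|>K)]^{1/2}$ and define

$$(4.1)\qquad \varepsilon=1\wedge\inf_{K\ge1}\big[K(H/p+\kappa)^{1/2}+\tau(K)\big],\qquad \rho=\varepsilon^{1/2}.$$

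If the errors are Gaussian, use instead

$$(4.2)\qquad \varepsilon=\rho=1\wedge(H/p)^{1/2}.$$

In both cases $p^{-1/2}\le\varepsilon\le\rho\le1$. For a candidate $\theta$, let

$$b(\theta)=\sum_{i\le m}(1-f_i)\xi_i^2+\sum_{i>m}c_t(\xi_i)^2\le|\eta|^2.$$

THEOREM 4.1. *Suppose that (1.1) holds and that $\mathcal U$ has type $(M,k,q)$. Let $\mathcal A$, $T$ and $\eta\in\mathcal M$ be arbitrary, and put*

$$\delta=\sigma^2\rho+\mathrm E|\hat\sigma^2-\sigma^2|.$$

(a) *For $V$ equal to either $L$ or $\hat r$,*

$$(4.3)\qquad \mathrm E\sup_{\theta\in\Theta}\frac{|V(\theta)-R(\theta)|}{1+b(\theta)/(p\sigma^2)}\le C\delta.$$

(b) *The adaptive estimator satisfies*

$$(4.4)\qquad |\mathrm EL(\hat\theta)-R^*|\le\mathrm E|L(\hat\theta)-R^*|\le C\delta.$$

(c) *If $W$ is either $L(\hat\theta)$ or $\mathrm EL(\hat\theta)$, then*

$$(4.5)\qquad \mathrm E|\hat r(\hat\theta)-W|\le C\delta.$$

(d) *Fix the error law and let $p\to\infty$. Then $\rho\to0$ if $H/p\to0$ and either the errors are Gaussian or $\kappa\to0$. In particular, $\rho\to0$ under every error law if the layout is balanced, $\mathcal U\subset\mathcal U_d$ and $d\log p/p\to0$.*

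(e) *If $\tilde N$ replaces $N$ in (2.3), then (a)–(c) hold with $\rho=\varepsilon(\log p)^{1/2}$.*

Part (a) gives uniform convergence over all candidates whenever $|\eta|^2/p$ is bounded and $\delta\to0$. Parts (b) and (c) place no restriction on $\eta$. All $p+1$ split points may be searched, and the error in $\hat\sigma^2$ is not multiplied by the size of the class. The Gaussian case with a finite list thus contains each conclusion of Beran's theorem. For sub-Gaussian errors, taking $K$ of order $(\log p)^{1/2}$ in part (e) gives $\rho=O((H/p+\kappa)^{1/2}\log p)$. On $\mathcal U_d$ in a balanced layout, this is the Gaussian bound up to a factor $\log p$.

The usual variance estimators remain consistent under (1.1). Let $\hat\sigma^2=|Ay|^2/\nu$, where $A$ is a fixed orthogonal projection of rank $\nu$. Truncating the errors at $K$ and recentering changes $|Ae|/\nu^{1/2}$ by at most $\tau(K)$ in $L_2$, and the truncated version of $|Ae|^2/\nu$ has variance $O(K^4/\nu)$. Hence $\mathrm E|\hat\sigma^2-\sigma^2|\to0$ if $\nu\to\infty$ and $|A\eta|^2/\nu\to0$. For the least squares estimator this holds uniformly over $\mathcal M$ when $n-p\to\infty$.

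The next theorem shows that the condition on $d$ in part (d) cannot be weakened.

THEOREM 4.2. *Suppose that the layout is balanced, the errors are Gaussian and $\sigma$ is known. Let $\mathcal U=\mathcal U_d$, $0\in\mathcal A$ and $T\ge\sigma(2\log p)^{1/2}$. For all sufficiently large $p$ and all $p^{1/2}\le d<p$, every estimator $\tilde\eta$ satisfies*

$$(4.6)\qquad \sup_{\eta\in\mathcal M,\ |\eta|^2\le p\sigma^2}\big[p^{-1}\mathrm E|\tilde\eta-\eta|^2-R^*\big]\ge c\sigma^2\min\{1,d\log p/p\}.$$

Uniform adaptation over all filters of order at most $d$ is therefore possible *if and only if* $d=o(p/\log p)$. When it is possible, minimizing (2.3) achieves it under every error law with finite variance. The proof of (4.6) uses at most $\exp(d\log p)$ bases, so the condition $\log M=o(p)$ for finite lists cannot be weakened either.

THEOREM 4.3. *Let $\eta=0$, $\hat\sigma=\sigma=1$ and $\{0,p\}\subset\mathcal A$, so that $R^*=0$. For every closed class $\mathcal U$ and every finite $x\in[0,T^2]$, the minimizer of (2.3) satisfies*

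$$(4.7)\qquad 2[\mathrm EL(\hat\theta)]^{1/2}\ge\mathrm E(\kappa e_1^2-x)_+-\exp(-x/2).$$

*Suppose further that the error law is fixed, that $\mathrm E\exp(se_1^2)=\infty$ for every $s>0$, that $T\to\infty$ and that $H/p\to0$. Then $\sup_{\eta\in\mathcal M}|\mathrm EL(\hat\theta)-R^*|\to0$ if and only if $\kappa\to0$.*

This criterion applies to Laplace, logistic and finite-variance Student errors, among others.

REMARK. The Gaussian order $(H/p)^{1/2}$ in (4.3) is attained. For $\log p\le j\le p$, take $j$ disjoint blocks of $\nu=\lfloor p/j\rfloor$ columns from one basis. For each subset of the blocks, include a reordering that puts this subset first. Then $H\le Cj$. At $\eta=0$, the projections onto these subsets give

$$\mathrm E\sup_\theta[L(\theta)-R(\theta)]\ge\sigma^2(j/p)\,\mathrm E(\chi^2_\nu-\nu)_+\ge c\sigma^2(j/p)^{1/2}.$$

We do not claim that the rate in (4.4), or the non-Gaussian rate (4.1), is optimal. For a single basis with bounded coefficients and Gaussian errors, the bounds in Beran's proof have a smaller logarithmic factor.

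4.2. *Auxiliary results.* We use two published inequalities.

First, let $x$ have independent components bounded in absolute value by $K$, and let $G$ be convex and 1-Lipschitz. Talagrand (1996) showed that

$$(4.8)\qquad \mathrm P(|G(x)-\operatorname{med}G(x)|\ge s)\le4\exp[-s^2/(16K^2)].$$

By Gaussian concentration, (4.8) also holds with $K=1$ for a standard normal vector.

Second, let $x_l$ be independent centered variables with total variance $v^2>0$. Rio (2009) showed that their sum can be coupled with a standard normal variable $Z_1$ so that

$$(4.9)\qquad \mathrm E\Big(\sum_lx_l-vZ_1\Big)^2\le Cv^{-2}\sum_l\mathrm Ex_l^4$$

[see also Bobkov (2013)].

Below, $Z$ is standard normal in $R^p$ and $\|\cdot\|_2$ is the $L_2$ norm of a random variable. Call $\Psi$ a *convex length* if $\Psi(x)=[\sum_i\psi_i(x_i)^2]^{1/2}$, where each $\psi_i$ is nonnegative, convex and 1-Lipschitz. Such a function is itself convex and 1-Lipschitz.

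THEOREM 4.4. *For any fixed list of at most $\exp(CH)$ pairs $(U,\Psi)$, where $U\in\mathcal U$ and $\Psi$ is a convex length,*

$$(4.10)\qquad \mathrm E\max\frac{|\Psi(U'e)^2-\mathrm E\Psi(Z)^2|}{p+\Psi(0)^2}\le C\varepsilon.$$

PROOF. Let $G=\max|\Psi(U'e)-\|\Psi(Z)\|_2|$. Since $\|\Psi(Z)\|_2\le\Psi(0)+p^{1/2}$, the maximum in (4.10) is at most $Cp^{-1/2}G+p^{-1}G^2$. It suffices to prove

$$(4.11)\qquad \|G\|_2\le Cp^{1/2}\varepsilon.$$

The bound $G\le|w|+p^{1/2}$ settles the case $\varepsilon=1$. Otherwise, fix $K\ge1$ and let

$$\tilde e_l=e_l1(|e_l|\le K)-\mathrm E[e_l1(|e_l|\le K)].$$

The length $|U'(e-\tilde e)|$ does not depend on $U$ and has $L_2$ norm at most $p^{1/2}\tau(K)$. This bounds the effect of replacing $e$ by $\tilde e$ in all pairs at once. Since $|\tilde e_l|\le2K$, inequality (4.8) shows that the median and the $L_2$ norm of $\Psi(U'\tilde e)$ differ by at most $CK$. A union bound then gives

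$$\big\|\max\big|\Psi(U'\tilde e)-\|\Psi(U'\tilde e)\|_2\big|\big\|_2\le CKH^{1/2}.$$

Let $v^2=\mathrm E\tilde e_1^2$. Then $|1-v|\le\tau(K)$ and $\mathrm E\tilde e_1^4\le4K^2v^2$. By (4.9), or trivially if $v=0$, each $u_i'\tilde e$ can be coupled with a standard normal variable at mean squared distance at most $CK^2\sum_lU_{li}^4+2\tau(K)^2$. The quantity $\mathrm E\Psi^2$ depends only on the marginal laws of the coordinates. Minkowski's inequality therefore yields

$$\big|\|\Psi(U'\tilde e)\|_2-\|\Psi(Z)\|_2\big|\le Cp^{1/2}[K\kappa^{1/2}+\tau(K)].$$

Adding the three bounds and minimizing over $K$ proves (4.11). For Gaussian errors, $U'e$ is standard normal, and (4.11) follows directly from (4.8) and a union bound. □

Taking $\Psi(x)=|x|$ shows that

$$(4.12)\qquad Y=\big|p^{-1}|w|^2-1\big|\quad\text{satisfies}\quad\mathrm EY\le C\varepsilon.$$

By rescaling, we assume from now on that $\sigma=1$. Let $\omega=(U,I,t)$, where $U\in\mathcal U$, $I$ is an interval of integers in $\{1,\ldots,p\}$, possibly empty, and $t\in[0,\infty]$. For $x\in R^p$, define

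$$S_{1,\omega}(x)=\sum_{i\in I}|c_t(\xi_i+x_i)|,\qquad S_{2,\omega}(x)=\sum_{i\in I}c_t(\xi_i+x_i)^2,$$

$$S_{3,\omega}(x)=\sum_{i\in I}x_ic_t(\xi_i+x_i),\qquad N_\omega(x)=\sum_{i\in I}1(|\xi_i+x_i|>t).$$

Put $b_\omega=S_{2,\omega}(0)$. For any such process $F$, write $\bar F_\omega=\mathrm EF_\omega(Z)$ and

$$\Delta(F)=\sup_\omega\frac{|F_\omega(U'e)-\bar F_\omega|}{p+b_\omega}.$$

THEOREM 4.5. *For every $\eta\in\mathcal M$,*

$$(4.13)\qquad \mathrm E\Delta(S_j)\le C\varepsilon\quad(j=1,2,3),\qquad \mathrm E\Delta(N)\le C\rho.$$

PROOF. When $U$ and $I$ are fixed, we display only the threshold. For $h\in[p^{-1/2},1]$, introduce the further process

$$Q_t=h^{-1}(S_{1,t+h}-S_{1,t})=h^{-1}\int_t^{t+h}N_s\,ds,\qquad Q_\infty=0.$$

Its summands lie in $[0,1]$. Let $F$ be any of $S_1,S_2,S_3,Q$.

*Reduction to a finite list.* Because $c_t$ is 1-Lipschitz,

$$(4.14)\qquad |F_\omega(x)-F_\omega(0)|\le2(p+b_\omega)^{1/2}|x|+|x|^2+p.$$

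The ratio defining $\Delta(F)$ is consequently at most $CY$ if $Y>1$. It is at most $Cp^{-1/2}$ if $Y\le1$ and $b_\omega>p^2$. There remains the case $Y\le1$ and $b_\omega\le p^2$, in which $|w|\le p$.

If $b_\omega\le p^2$ and $|x|\le p$, then $F_\omega(x)$ is unchanged when each $\xi_i$ is replaced by $c_{3p}(\xi_i)$ and $t$ by $t\wedge2p$. Indeed, if $t\le p$ and $|\xi_i|>3p$, both versions of $\xi_i+x_i$ have the same sign and have modulus at least $2p\ge t+h$. If $t>p$, the bound on $b_\omega$ forces $|\xi_i|\le p$, and so $|\xi_i+x_i|\le2p$, for all $i\in I$. After these replacements, each summand of $F$ is $Cp$-Lipschitz in each of $\xi_i$, $x_i$ and $t$.

Partition $\{\omega:b_\omega\le p^2\}$ according to $I$, the cell of $U$ in Theorem 3.1, and the position of $t\wedge2p$ in a grid of mesh $p^{-3}$. There are at most $\exp(CH)$ classes. Choose a representative $\omega^*$ from each. Changing the sign of a column of $U$ affects none of $F_\omega(U'e)$, $\bar F_\omega$ and $b_\omega$, so we may assume (3.2). Then $|w_i-w_i^*|\le p^{-3}|w|\le p^{-2}$, and

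$$|F_\omega(w)-F_{\omega^*}(w^*)|\le C,\qquad \sup_{|x|\le p}|F_\omega(x)-F_{\omega^*}(x)|\le C.$$

In particular $|b_\omega-b_{\omega^*}|\le C$. By (4.14), the event $|Z|>p$ contributes at most $C+Cp^{-2}\mathrm E|Z|^4\le C$ to $|\bar F_\omega-\bar F_{\omega^*}|$. We conclude that

$$(4.15)\qquad \Delta(F)\le C\Big[Y+p^{-1/2}+\max_{\omega^*}\frac{|F_{\omega^*}(w^*)-\bar F_{\omega^*}|}{p+b_{\omega^*}}\Big].$$

*The processes $S_j$.* Let $\phi$ be continuous and piecewise linear, with slopes in $[-1,1]$ and at most three kinks. If $\beta_a$ is the jump in slope at $a$, then

$$\phi(x)=\phi(0)+\dot\phi(0+)x_+-\dot\phi(0-)(-x)_++\sum_{a>0}\beta_a(x-a)_++\sum_{a<0}\beta_a(a-x)_+.$$

Grouping terms by sign gives $\phi=\phi^+-\phi^-$, where both parts are nonnegative, convex and 8-Lipschitz, and $\phi^\pm(0)\le|\phi(0)|$.

Each summand of $S_j$ is a product of two such functions, chosen from $1$, $x$, $c_t(\xi_i+x)$ and $|c_t(\xi_i+x)|$. Expand the product and apply $2uv=(u+v)^2-u^2-v^2$. This writes $S_{j,\omega}$ as a linear combination, with bounded coefficients, of twelve squared convex lengths, each with $\Psi(0)^2\le C(p+b_\omega)$. Now (4.10), (4.12) and (4.15) give $\mathrm E\Delta(S_j)\le C\varepsilon$.

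*The count.* We have $Q_t\le N_t$ for all $t$ and $N_t\le Q_{t-h}$ for $t\ge h$. For $t<h$, we have $N_t\le\#I=\bar N_0$. Moreover, $\bar N_t$ is $p$-Lipschitz and $b_t$ is nondecreasing in $t$. Hence

$$(4.16)\qquad \Delta(N)\le\Delta(Q)+h.$$

Since $b_{t+h}\le2b_t+2p$, we also have $\Delta(Q)\le C\Delta(S_1)/h$. The choice $h=\varepsilon^{1/2}$ proves the assertion under (4.1).

For Gaussian errors, the summands of $Q_{\omega^*}(w^*)$ are independent. By Hoeffding's inequality and a union bound, the maximum in (4.15) has expectation at most $C\varepsilon$. Taking $h=\varepsilon$ in (4.16) proves the assertion under (4.2). □

4.3. *Proof of Theorem* 4.1. Assume that $\delta<\infty$. Let $r(\theta)$ be the risk that the candidate would have under Gaussian errors, and let $r^*=\min_\Theta r(\theta)$. Define

$$\Delta=\Delta(S_2)+\Delta(S_3)+\Delta(N)+Y+|\hat\sigma^2-1|.$$

By (4.12) and (4.13), $\mathrm E\Delta\le C\delta$.

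(a) Put $g_i=1-f_i$. By monotonicity, $I_s=\{i\le m:g_i>s\}$ is an interval. Let $\omega(s)=(U,I_s,\infty)$ and $\omega=(U,\{m+1,\ldots,p\},t)$. Then

$$|z-\hat\xi|^2=\int_0^12sS_{2,\omega(s)}(w)\,ds+S_{2,\omega}(w),$$

$$w'(z-\hat\xi)=\int_0^1S_{3,\omega(s)}(w)\,ds+S_{3,\omega}(w),$$

$$b(\theta)=\int_0^1b_{\omega(s)}\,ds+b_\omega.$$

Also, $pL(\theta)=|w|^2-2w'(z-\hat\xi)+|z-\hat\xi|^2$. Under Gaussian errors, both $L(\theta)$ and expression (2.3) with $\hat\sigma=1$ have expectation $r(\theta)$. Comparing each term with its Gaussian expectation gives, for all $\theta$ simultaneously,

$$(4.17)\qquad |L(\theta)-r(\theta)|+|\hat r(\theta)-r(\theta)|\le C[1+b(\theta)/p]\Delta.$$

Taking expectations at fixed $\theta$ yields

$$(4.18)\qquad |R(\theta)-r(\theta)|\le C[1+b(\theta)/p]\delta.$$

These two bounds prove (4.3).

(b) and (c) We show that $b(\theta)/p$ is controlled at each relevant minimizer, however large $\eta$ may be. Suppose that $v\ge0$ and that $g$ minimizes $\sum_{i\le m}(a_ig_i^2-2vg_i)$ over nondecreasing vectors in $[0,1]^m$. The vector $(g-s)_+$ is feasible for $s\ge0$. Differentiating from the right at $s=0$ gives

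$$(4.19)\qquad \sum_{i\le m}a_ig_i\le mv.$$

Let $\theta$ minimize either $R$ or $r$. The minimum is at most 1, because least squares is a candidate. Under either error law, the first $m$ coordinates contribute $p^{-1}\sum_{i\le m}[(1-g_i)^2+g_i^2\xi_i^2]$ to the risk. Thus (4.19), with $a_i=1+\xi_i^2$ and $v=1$, gives $\sum g_i\xi_i^2\le p$. For $i>m$, the Lipschitz property of soft-thresholding gives $|c_t(\xi_i)|\le|\hat\xi_i-\xi_i|+|w_i|$. Squaring and taking expectations shows that $\sum_{i>m}c_t(\xi_i)^2\le4p$. Hence $b(\theta)\le5p$, and (4.18) implies

$$(4.20)\qquad |R^*-r^*|\le C\delta.$$

At $\hat\theta$, apply (4.19) with $a_i=z_i^2$ and $v=\hat\sigma^2$, and compare the selected threshold with $t=0$ in (2.3). The result is

$$\sum_{i\le m}g_iz_i^2+\sum_{i>m}c_t(z_i)^2\le Cp\hat\sigma^2.$$

It follows that $|z-\hat\xi|^2\le Cp\hat\sigma^2$ and $b(\hat\theta)\le Cp\hat\sigma^2+2|w|^2$. Consequently,

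$$(4.21)\qquad b(\hat\theta)/p+L(\hat\theta)+|\hat r(\hat\theta)|\le C(1+\Delta).$$

Let $\theta^\circ$ minimize $r$. On the event $\Delta\le1$, bounds (4.17) and (4.21) give $|L(\hat\theta)-r(\hat\theta)|\le C\Delta$ and

$$r^*\le r(\hat\theta)\le\hat r(\hat\theta)+C\Delta\le\hat r(\theta^\circ)+C\Delta\le r^*+2C\Delta.$$

Therefore

$$(4.22)\qquad |L(\hat\theta)-r^*|+|\hat r(\hat\theta)-r^*|\le C\Delta.$$

On the event $\Delta>1$, the same inequality follows from (4.21) and $r^*\le1$. Taking expectations in (4.22) and using (4.20) proves (4.4) and (4.5).

(d) The Gaussian case is immediate. In (4.1), let $p\to\infty$ with $K$ fixed, and then let $K\to\infty$. Finite variance ensures that $\tau(K)\to0$. The last assertion follows from Theorem 3.2.

(e) Fix $U$ and $I=\{m+1,\ldots,p\}$. Extend the count to all real $t$ by

$$N_t=\sum_{i\in I}[1(z_i>t)+1(-z_i>t)].$$

Then $\tilde N=N*\varphi_\lambda$ and $\bar N_t=\sum_{i\in I}[\Phi(\xi_i-t)+\Phi(-\xi_i-t)]$, where $\Phi$ is the standard normal distribution function. Almost everywhere, $N_t-\bar N_t$ is the derivative of $S_{1,|t|}(w)-\bar S_{1,|t|}$.

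Suppose that $1/2\le\hat\sigma\le2$, so that $(\log p)^{1/2}\le\lambda\le4(\log p)^{1/2}$. Integration by parts and the inequality $b_{|t-x|}\le2b_t+2px^2$ give, for $t\ge0$,

$$|(N-\bar N)*\varphi_\lambda(t)|\le\Delta(S_1)\int(p+2b_t+2px^2)|\dot\varphi_\lambda(x)|\,dx\le C\lambda(p+b_t)\Delta(S_1).$$

The Fourier transform of $\varphi_\lambda$ is bounded and equals 1 on $[-\lambda,\lambda]$. Fourier inversion therefore yields

$$\sup_x|\Phi*\varphi_\lambda(x)-\Phi(x)|\le C\int_\lambda^\infty u^{-1}\exp(-u^2/2)\,du\le Cp^{-1/2}.$$

For other values of $\hat\sigma$, we have $|\tilde N_t-\bar N_t|\le Cp\le Cp|\hat\sigma^2-1|$. In all cases,

$$\frac{|\tilde N_t-\bar N_t|}{p+b_t}\le C\big[(\log p)^{1/2}\Delta(S_1)+p^{-1/2}+|\hat\sigma^2-1|\big].$$

Replace $\Delta(N)$ by the right-hand side in the definition of $\Delta$. Since $|\tilde N|\le Cp$, the proofs of (a)–(c) apply unchanged. □

4.4. *Proof of Theorem* 4.2. We construct a hypercube of dimension at least $c\min\{p,d\log p\}$, each vertex of which is sparse in some member of $\mathcal U_d$.

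Call an eigenvector *simple* if its eigenvalue is simple. We use three times the following consequence of Rellich's theorem [Kato (1976), Chapter II, Section 6]. Let $A(s)$ be a symmetric matrix polynomial. If $x$ is a simple unit eigenvector of the compression of $\dot A(0)$ to an eigenspace of $A(0)$, then for small $s>0$ the matrix $A(s)$ has a simple unit eigenvector that tends to $x$ as $s\to0$.

Let $\nu$ be the largest odd integer not exceeding $d/2$, and put

$$\ell=\lfloor p/\nu\rfloor-1,\qquad k_0=\lfloor\nu/4\rfloor,\qquad \ell_0=\min\{\ell,\lfloor\tfrac12\log_2k_0\rfloor\}.$$

Then $\ell\ge p/(3\nu)$, and for large $p$,

$$(4.23)\qquad k_0\ge cp^{1/2},\qquad c\min\{p,d\log p\}\le\ell_0k_0\le p.$$

The $\ell\times\ell$ matrix with entries $1(|i-j|=1)$ has distinct eigenvalues $2\beta_l$, where $\beta_l=\cos[\pi l/(\ell+1)]$. Let $\phi_l$ be the corresponding unit eigenvectors, so that $\sum_i\phi_{l,i}\phi_{l,i+1}=\beta_l$.

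In $R^\nu$, let $v$ have components $(-1)^j$. For $1\le k\le k_0$, let $\mathcal E_k$ be the plane spanned by the sine and cosine of frequency $2\pi k/\nu$, and let $v_k$ be the projection of $v$ onto $\mathcal E_k$. These vectors are orthogonal. Since $\nu$ is odd, summing a geometric series gives

$$(4.24)\qquad |v_k|^2=\frac{2}{\nu\cos^2(\pi k/\nu)}\in[2/\nu,4/\nu].$$

We regard vectors in $R^{\ell\nu}$ as vectors in $R^p$ by appending zeros.

*Construction of a basis.* Take any partition of $\{1,\ldots,k_0\}$ into groups $g$, and put $v_g=\sum_{k\in g}v_k$. We claim that some basis in $\mathcal U_d$ has among its columns, up to sign, all the vectors

$$(4.25)\qquad U_0(\phi_l\otimes v_g)/|v_g|.$$

First, let $G$ be a linear combination, with distinct nonzero coefficients, of the orthogonal projections onto the spaces $\bigoplus_{k\in g}\mathcal E_k$. It is a symmetric circulant, so $G_{ij}=\pi_{|i-j|}$ with $\pi_{\nu-j}=\pi_j$. The compression of $vv'$ to the eigenspace belonging to $g$ is $v_gv_g'$. Hence, for small $s_1>0$, each matrix

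$$(4.26)\qquad (1+\beta_l)G+s_1(1-\beta_l)vv'$$

has simple eigenvectors as close as desired to all the $v_g/|v_g|$.

Second, consider two symmetric Toeplitz matrices of size $\ell\nu$. The matrix $A_0$ has entries $1(|i-j|=\nu)$; its eigenspaces are $\phi_l\otimes R^\nu$. The matrix $A_1$ has entries $\alpha_{|i-j|}$, where

$$\alpha_j=\pi_j+s_1(-1)^j\quad(1\le j<\nu),\qquad \alpha_j=0\quad\text{otherwise}.$$

The compression of $A_1$ to $\phi_l\otimes R^\nu$ has zero diagonal. Its entries at distance $j\ge1$ from the diagonal are

$$\alpha_j+\beta_l\alpha_{\nu-j}=(1+\beta_l)\pi_j+s_1(1-\beta_l)(-1)^j.$$

It thus differs from (4.26) by a multiple of the identity. For small $s_2>0$, the matrix $A=A_0+s_2A_1$ has simple eigenvectors as close as desired to all the $\phi_l\otimes v_g/|v_g|$.

Third, let $d_0=p-\ell\nu$, so that $\nu\le d_0<2\nu\le d$. Define a filter $D$ of order $d_0$ by

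$$a_0=1,\qquad a_j=s_3[1(j=\nu)+s_2\alpha_j]+s_3^2\quad(1\le j\le d_0).$$

For $s_3>0$ we have $a_{d_0}>0$, as (3.4) requires. At $s_3=0$, the matrix $D'D$ is the projection onto the first $\ell\nu$ coordinates. The compression to these coordinates of its derivative in $s_3$ is exactly $A$. A third application of the perturbation result shows that penalty bases of such filters contain columns arbitrarily close to all the vectors (4.25). Compactness of $\mathcal U_d$ proves the claim.

*Comparison of risks.* For each $\ell_0\times k_0$ matrix $x$ of signs, let

$$\eta_x=\tfrac12\nu^{1/2}\sum_{l\le\ell_0}\sum_{k\le k_0}x_{lk}U_0(\phi_l\otimes v_k).$$

By (4.24), the summands are orthogonal and have lengths in $[2^{-1/2},1]$. In particular $|\eta_x|^2\le p$. Give $x$ the uniform distribution. Any estimator misjudges the sign of a given coefficient with probability at least $\Phi(-1)$, and it then incurs squared error at least $1/2$. Hence

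$$(4.27)\qquad \max_x\,p^{-1}\mathrm E|\tilde\eta-\eta_x|^2\ge\Phi(-1)\ell_0k_0/(2p).$$

For a given $x$, group together the indices $k$ whose columns of $x$ coincide. There are at most $2^{\ell_0}\le k_0^{1/2}$ groups. In the basis containing (4.25), the vector $\eta_x$ therefore has at most $\ell_0k_0^{1/2}$ nonzero coefficients. By Theorem 1 of Donoho and Johnstone (1994), soft-thresholding at $(2\log p)^{1/2}$ has expected squared error at most $(2\log p+1)[1+\sum_i(\xi_i^2\wedge1)]$. Thus, at every $\eta_x$,

$$R^*\le p^{-1}(2\log p+1)(1+\ell_0k_0^{1/2}).$$

By (4.23), this is at most half the right-hand side of (4.27) for large $p$, and (4.6) follows. □

4.5. *Proof of Theorem* 4.3. Let $\gamma=2[\mathrm EL(\hat\theta)]^{1/2}$. Since $z=w$, definition (2.3) gives

$$p\hat r(\hat\theta)\ge|w-\hat\xi|^2-p\ge|w|^2-p-2|w||\hat\xi|.$$

By Cauchy–Schwarz, $\mathrm E\hat r(\hat\theta)\ge-\gamma$. Therefore $\mathrm E\hat r(\theta)\ge-\gamma$ for every fixed candidate.

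Choose $U$ attaining the maximum in (3.3), and let $G(x)=p^{-1}\sum_i\mathrm E(w_i^2-x)_+$. This function is absolutely continuous, with $G(0)=1$ and right derivative $\dot G(x)=-p^{-1}\sum_i\mathrm P(w_i^2>x)$. The candidate with this basis, $m=0$ and $t=x^{1/2}$ has expected estimated risk $-G(x)-2\dot G(x)$. Hence $2\dot G+G\le\gamma$ on $[0,T^2]$, and integration gives

$$(4.28)\qquad G(x)\le\gamma+\exp(-x/2).$$

In each sum $w_i=\sum_lU_{li}e_l$, condition on the error whose coefficient is largest in absolute value. Two applications of Jensen's inequality, together with $\max_lU_{li}^2\ge\sum_lU_{li}^4$, yield

$$G(x)\ge p^{-1}\sum_i\mathrm E\big(e_1^2\max_lU_{li}^2-x\big)_+\ge\mathrm E(\kappa e_1^2-x)_+.$$

This and (4.28) prove (4.7).

In the final assertion, sufficiency follows from Theorem 4.1. For necessity, suppose that the risk at $\eta=0$ tends to zero while $\kappa\ge\kappa_0>0$ along a subsequence. Since $T\to\infty$, (4.7) implies that, for every $x\ge0$,

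$$\mathrm P(\kappa_0e_1^2>x+1)\le\mathrm E(\kappa_0e_1^2-x)_+\le\exp(-x/2).$$

Then $\mathrm E\exp(se_1^2)<\infty$ for $0<s<\kappa_0/2$, contrary to assumption. □
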